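# One-Shot Information Hiding with an Order-Optimal Covering Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information hiding code is public, so a single codebook has to withstand every attack in a given class. Liu and Li showed that the worst-case failure probability can be kept below $N\delta+\epsilon$, where $\delta$ is the Poisson matching bound for a secret random codebook and $N$ is the $\epsilon$-covering number of the class. Under the same assumptions, we replace the factor $N$ by $1+4\sqrt{N/\mathsf L}+8N/\mathsf L$, where $\mathsf L$ is the number of messages. The new factor is smaller whenever $N\ge2$ and $\mathsf L\ge64$, and it tends to one as $N/\mathsf L\to0$. For finite classes and $\mathsf L\ge2$, the resulting bound, capped at one, is optimal up to an absolute constant among bounds that depend only on $N$, $\mathsf L$ and $\delta$. If the distributions of the decoder's observation are dominated by one measure of mass $\Gamma$, we also obtain any fixed factor above one, with an additive term of order $(\Gamma/\mathsf L)\ln(e+N/\mathsf L)$. The proofs rest on a deletion lemma for Poisson codebooks, which also applies to compound wiretap channels.

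**Index Terms:** One-shot achievability, information hiding, expurgation, covering number, compound wiretap channels.

## I. Introduction

A watermark is useful only if it survives processing by someone who knows how it was embedded. Moulin and O'Sullivan [2] modeled this requirement as a game. An encoder embeds a message in a host signal under a distortion constraint, an attacker passes the result through a channel of its choice, and a decoder tries to recover the message.

The classical analysis of this game lets the blocklength grow. Liu and Li [1] gave a *one-shot* analysis, in which the host and the attack are arbitrary and the decoder knows only that the attack lies in a class $\mathcal A$. Using the Poisson matching lemma [3], they showed that a secret random codebook fails with probability at most an explicit quantity $\delta$, recalled in (5) below. Their main theorem [1, Theorem 2] fixes the codebook and gives

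$$P_e\le N\delta+\epsilon,\tag{1}$$

where $N$ is the $\epsilon$-covering number of $\mathcal A$. The factor $N$ does not affect the capacity under memoryless attacks, but it makes (1) vacuous unless $\delta<1/N$.

In this paper we determine the worst-case cost of fixing the codebook, relative to $\delta$, up to a constant factor. The main observation is that a random codebook can be repaired for any one attack by deleting, on average, a bounded number of messages. A code with $\mathsf L$ messages can therefore absorb on the order of $\mathsf L$ attacks. Our contributions are as follows.

- Under the assumptions of (1), we prove (Theorem 5) that
$$P_e\le\Big(1+4\sqrt{N/\mathsf L}+8N/\mathsf L\Big)\delta+\epsilon .$$

- If the distributions of the decoder's observation under all attacks are dominated by a measure of mass $\Gamma$, we make the dependence on $N$ logarithmic (Theorem 6). For each fixed $\eta\in(0,1/6)$,
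$$P_e\le\frac{\delta}{1-6\eta}+O_\eta\Big(\frac{\Gamma}{\mathsf L}\ln\Big(e+\frac N{\mathsf L}\Big)\Big)+\epsilon .$$

- We prove worst-case converses (Theorem 8). For $\mathsf L\ge2$, the order $\min\{1,(1+N/\mathsf L)\delta\}$ cannot be improved. For $\mathsf L\ge8$ and $\Gamma\ge2$, our two bounds and the trivial bound $P_e\le1$ account for every regime of $(\mathsf L,N,\Gamma,\delta)$ in which $P_e=O(\delta)$ can be guaranteed.

- For memoryless attacks on finite alphabets, we deduce that fixing the codebook adds an exponentially small error at any positive rate. We also obtain the new factor for compound wiretap channels.

Section II reviews related work, and Section III proves the deletion lemma. Section IV treats information hiding, and Section V treats compound wiretap channels. Section VI lists open questions.

## II. Related Literature

### A. Information Hiding

Information hiding combines Gelfand–Pinsker coding [4] with channel uncertainty. Capacities and error exponents were studied in [2], [5], [6], where the last two works allow unlimited shared randomness. The closest work is [1]. We use its model, its covering number and its random coding bound without change.

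### B. Codes for Uncertain Channels

Summing error probabilities over a finite cover goes back to Blackwell, Breiman and Thomasian [7]. A union bound over channels is also used in recent work on universal decoding [8]. Ahlswede's elimination technique [9] reduces the shared randomness to a short key, which must still be shared or transmitted. The obstruction to removing the key is symmetrization [10], [11], and our converse is a quantitative form of that argument.

For channels without a host, Kosut and Kliewer [12, Theorem 1] gave a one-shot bound with logarithmic dependence on the number of channels, refining the method of [11]. It contains a term governed by the most confusable competing codeword, which a random coding bound does not control. It also allows general pairwise decoding tests, and we do not claim that our bounds imply it.

The dispersion of compound discrete memoryless channels was found in [13] under regularity assumptions. When the decoder knows the channel, the maximum likelihood error concentrates by bounded differences; see, e.g., [14]. Binary codes for oblivious or computationally bounded adversaries appear in [15]–[17].

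### C. Poisson Codebooks and the Deletion Method

Our codewords are built from the Poisson functional representation [18], as in [1], [3]. The idea that a few deletions remove the upper tail of a count is due to Rödl and Ruciński [19] and was developed by Janson and Ruciński [20]. Correlation inequalities are used for related purposes in [21], [22].

Lemmas 2 and 4 adapt this method. In [20] each summand depends on few coordinates, whereas a decoding error depends on the whole codebook. Lemma 1 handles this dependence without a union bound over competing messages, so $\delta$ is preserved.

### Notations

All spaces are standard Borel and all maps are measurable. We write $\log$ for the base-2 logarithm, $\ln$ for the natural logarithm, and $[j]=\{1,\dots,j\}$. The total variation distance is $\|P-Q\|_{\rm TV}=\sup_B|P(B)-Q(B)|$. Throughout,
$$\kappa(a):=1+4\sqrt a+8a .$$

## III. Poisson Deletion Lemma

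Let $\nu$ be a finite atomless measure on a space $\mathcal C$, whose points we call *candidates*. Let $\Pi$ be a Poisson process with intensity $\nu$, viewed as a finite subset of $\mathcal C$. We use three standard facts [23, Chapters 3, 4 and 20].

- *Mecke equation.* For $h\ge0$, summing over tuples of distinct points,
$$\mathbf E\sum_{c_1,\dots,c_r\in\Pi}h(c_1,\dots,c_r;\Pi\setminus\{c_1,\dots,c_r\})=\int\mathbf E\,h(c_1,\dots,c_r;\Pi)\,\mathrm d\nu^{r}.$$
- *Harris–FKG inequality.* If $h_1$ is decreasing and $h_2$ is increasing under inclusion, and both are bounded, then $\mathbf E[h_1(\Pi)h_2(\Pi)]\le\mathbf Eh_1(\Pi)\,\mathbf Eh_2(\Pi)$.
- *Exponential formula.* For bounded $a$, we have $\mathbf E\exp\sum_{c\in\Pi}a(c)=\exp\int(e^{a}-1)\,\mathrm d\nu$.

**Definition 1.** Let $w_c(z)\in[0,\infty]$ be a *score*, defined for candidates $c$ and observations $z\in\mathcal Z$. Let $Q(\mathrm dz|c)$ be a kernel with $Q(\mathcal Z|c)\le1$. The associated *error count* of a finite set $J\subseteq\mathcal C$ is
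$$F(J):=\sum_{c\in J}\Big(1-Q\big(\{z:\ w_c(z)<w_{c'}(z)\text{ for all }c'\in J\setminus\{c\}\}\,\big|\,c\big)\Big).$$

This is the sum of the failure probabilities of the codebook $J$ under minimum-score decoding. Ties and the missing mass of $Q$ count as failures. Note that $F$ is increasing under inclusion and $0\le F(J)\le|J|$.

**Lemma 1.** *Let $F$ be an error count and $\theta>0$. For each set $W$ of one or two candidates, let $\mathcal B_W$ be an increasing family of finite sets, with $\mathbf 1\{J\in\mathcal B_W\}$ jointly measurable. Then*
$$\mathbf P\big(F(\Pi)>\theta\text{ and }\Pi\setminus W\in\mathcal B_W\text{ for all such }W\subseteq\Pi\big)\le\frac{\mathbf EF(\Pi)}{\theta}\,\sup_W\mathbf P(\Pi\in\mathcal B_W).$$

*Proof.* We divide each decoding error equally among the competitors that cause it. Define
$$\omega(c;J):=1-Q(\mathcal Z|c),\qquad
\omega(c,c';J):=\int\frac{\mathbf 1\{w_{c'}(z)\le w_c(z)\}}{1+|\{c''\in J:w_{c''}(z)\le w_c(z)\}|}\,Q(\mathrm dz|c).$$
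These weights lie in $[0,1]$ and are decreasing in $J$. Moreover,
$$F(J)=\sum_W\omega(W;J\setminus W),\tag{2}$$
where $W$ ranges over the points of $J$ and the ordered pairs of distinct points of $J$. Indeed, if exactly $j\ge1$ competitors have score at most $w_c(z)$, then each receives the share $1/j$.

Let $\bar\nu$ equal $\nu$ on points and $\nu^2$ on pairs, and let $p$ be the probability to be bounded. By (2),
$$\begin{aligned}
\theta p&\le\mathbf E\sum_W\omega(W;\Pi\setminus W)\,\mathbf 1\{\Pi\setminus W\in\mathcal B_W\}\\
&\overset{(a)}=\int\mathbf E\big[\omega(W;\Pi)\,\mathbf 1\{\Pi\in\mathcal B_W\}\big]\,\bar\nu(\mathrm dW)\\
&\overset{(b)}\le\int\mathbf E[\omega(W;\Pi)]\;\mathbf P(\Pi\in\mathcal B_W)\,\bar\nu(\mathrm dW),
\end{aligned}$$
where (a) is the Mecke equation and (b) is the Harris–FKG inequality. Finally, $\int\mathbf E\,\omega(W;\Pi)\,\bar\nu(\mathrm dW)=\mathbf EF(\Pi)$ by (2) and the Mecke equation. ∎

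For $\theta\ge0$, the number of deletions needed to bring the error count down to $\theta$ is
$$\Delta_\theta(J):=\min\{|R|:\ R\subseteq J,\ F(J\setminus R)\le\theta\}.$$

**Lemma 2 (Deletion lemma).** *Let $t>1$ and $\theta\ge t\,\mathbf EF(\Pi)$. For every integer $j\ge0$,*
$$\mathbf P(\Delta_\theta(\Pi)>2j)\le t^{-j-1}.$$
*Consequently $\mathbf E\Delta_\theta(\Pi)\le2/(t-1)$.*

*Proof.* If $\theta=0$, then $F(\Pi)=0$ almost surely and there is nothing to prove, so let $\theta>0$. Since $F$ is increasing, so is $\Delta_\theta$. If $\Delta_\theta(\Pi)>2j$, then $F(\Pi)>\theta$, and $\Delta_\theta(\Pi\setminus W)>2j-2$ whenever $|W|\le2$. Lemma 1 with $\mathcal B_W=\{J:\Delta_\theta(J)>2j-2\}$ gives
$$\mathbf P(\Delta_\theta(\Pi)>2j)\le t^{-1}\,\mathbf P(\Delta_\theta(\Pi)>2j-2).$$
The first claim follows by induction. The second follows from $\mathbf E\Delta_\theta\le2\sum_{j\ge0}\mathbf P(\Delta_\theta>2j)$. ∎

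The bound $2/(t-1)$ depends neither on the size of the codebook nor on its error probability. This lets us treat many error counts at once.

**Proposition 3.** *Let $\mu$ be an atomless probability distribution on $\mathcal C$, and let $\Pi_\lambda$ be a Poisson process with intensity $\lambda\mu$. Let $\mathsf L$ be a positive integer, and suppose the error counts $F_1,\dots,F_N$ satisfy*
$$\mathbf EF_i(\Pi_\lambda)\le\lambda^2\delta_i/\mathsf L\qquad\text{for all }\lambda\ge\mathsf L.\tag{3}$$
*Then there is a set $J$ of $\mathsf L$ candidates with $F_i(J)/\mathsf L\le\kappa(N/\mathsf L)\,\delta_i$ for every $i$.*

*Proof.* Put $x=\sqrt{N/\mathsf L}$ and
$$t=1+2x+2x^2,\qquad\lambda=\mathsf L+\frac{2N}{t-1}=\mathsf L\,\frac{1+2x}{1+x},\qquad\theta_i=\frac{t\lambda^2\delta_i}{\mathsf L}.$$
For each $i$, let $R_i\subseteq\Pi_\lambda$ be a smallest set with $F_i(\Pi_\lambda\setminus R_i)\le\theta_i$. By Lemma 2,
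$$\mathbf E\Big[|\Pi_\lambda|-\sum_i|R_i|\Big]\ge\lambda-\frac{2N}{t-1}=\mathsf L .$$
Hence, in some realization, $\Pi_\lambda\setminus\bigcup_iR_i$ contains a set $J$ of size $\mathsf L$. By monotonicity, $F_i(J)\le\theta_i$ for all $i$. It remains to check that $t(\lambda/\mathsf L)^2\le\kappa(x^2)$, which follows from
$$(1+4x+8x^2)(1+x)^2-(1+2x+2x^2)(1+2x)^2=3x^2+4x^3\ge0.\qquad∎$$

If no single candidate can disturb many others, far fewer deletions are needed.

**Lemma 4.** *Let $1<t\le3$ and $\theta\ge t\,\mathbf EF(\Pi)$. Fix $\tau,\beta\ge0$ and write $D_c:=\{z:w_c(z)\le\tau\}$. Suppose that for every $c\in\mathcal C$,*
$$Q(\mathcal Z\setminus D_c\,|\,c)=0,\qquad\int Q(D_{c}\,|\,c')\,\nu(\mathrm dc')\le\beta.\tag{4}$$
*Let $b:=1+(e-1)\beta$, let $\ell\ge0$ be an integer, and let $\theta':=\theta+2\ell b$. Then*
$$\mathbf P(F(\Pi)>\theta')\le2t^{-\ell},\qquad\mathbf E\Delta_{\theta'}(\Pi)\le\frac{3\,t^{-\ell/2}}{\sqrt t-1}.$$

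*Proof.* As before, we may assume $\theta>0$. For $0\le i\le\ell$, let
$$p_i:=\sup_{|R|\le2i}\mathbf P\big(F(\Pi\cup R)>\theta'\big),$$
where $R\subseteq\mathcal C$ is deterministic. Fix $i<\ell$ and such a set $R$. It is almost surely disjoint from $\Pi$.

First consider the case $F(\Pi)\le\theta$. Let $a(c):=Q(\bigcup_{c'\in R}D_{c'}\,|\,c)\in[0,1]$. If $z\in D_c$ and $w_{c'}(z)\le w_c(z)$, then $z\in D_{c'}$. The first condition in (4) therefore gives
$$F(\Pi\cup R)-F(\Pi)\le|R|+\sum_{c\in\Pi}a(c).$$
The second condition gives $\int a\,\mathrm d\nu\le\beta|R|$. Since $e^a-1\le(e-1)a$ on $[0,1]$, the exponential formula yields $\mathbf E\,e^{F(\Pi\cup R)-F(\Pi)}\le e^{2ib}$. By Markov's inequality and $e^{2b}\ge e^2>2t$,
$$\mathbf P\big(F(\Pi)\le\theta,\ F(\Pi\cup R)>\theta'\big)\le e^{-2b(\ell-i)}\le(2t)^{-(\ell-i)}.$$

For the case $F(\Pi)>\theta$, apply Lemma 1 with $\mathcal B_W=\{J:F(J\cup W\cup R)>\theta'\}$. Since $|W\cup R|\le2i+2$,
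$$\mathbf P\big(F(\Pi)>\theta,\ F(\Pi\cup R)>\theta'\big)\le p_{i+1}/t .$$

Thus $p_i\le p_{i+1}/t+(2t)^{-(\ell-i)}$. Together with $p_\ell\le1$, this gives
$$p_0\le t^{-\ell}+\sum_{i=0}^{\ell-1}t^{-i}(2t)^{-(\ell-i)}\le2t^{-\ell},$$
which is the first claim. Combining it with Lemma 2,
$$\mathbf P(\Delta_{\theta'}(\Pi)>2j)\le\min\{2t^{-\ell},t^{-j-1}\}\le\sqrt2\,t^{-\ell/2}\,t^{-(j+1)/2}.$$
Summing over $j\ge0$ and multiplying by two proves the second claim. ∎

## IV. One-shot Information Hiding

We use the model of [1]. A host $S$ and side information $K$ have joint distribution $P_{S,K}$. The message $M\sim\mathrm{Unif}[\mathsf L]$ is independent of them.

- **Encoder:** It outputs $X=f(S,K,M)$ and should satisfy $d_1(S,X)\le\mathsf D_1$ for a given distortion measure $d_1$.
- **Attacker:** It knows the code, but not the values of $S,K,M$. It selects a channel $A\in\mathcal A$, which produces $Y$ from $X$.
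- **Decoder:** It outputs $\hat M=\phi(K,Y)$ without knowing $A$.

The failure probabilities are
$$P_e(A):=\mathbf P\big(d_1(S,X)>\mathsf D_1\ \text{or}\ \hat M\ne M\big),\qquad P_e:=\sup_{A\in\mathcal A}P_e(A).$$

### A. One-shot Achievability Results

**Definition 2 ([1]).** An *$\epsilon$-cover* of $\mathcal A$ is a subset $\tilde{\mathcal A}\subseteq\mathcal A$ such that each $A\in\mathcal A$ satisfies $\sup_x\|A(\cdot|x)-\tilde A(\cdot|x)\|_{\rm TV}\le\epsilon$ for some $\tilde A\in\tilde{\mathcal A}$. The least size of an $\epsilon$-cover is denoted by $N_\epsilon(\mathcal A)$.

For any fixed code, such a pair satisfies $P_e(A)\le P_e(\tilde A)+\epsilon$.

Fix a kernel $P_{U,X|S,K}$ and a reference channel $\hat A$. As in [1], we assume that the information densities $\iota(u;s|k)$ and $\hat\iota(u;y|k)$ of the distribution $P_{S,K}P_{U,X|S,K}\hat A$ exist. We take versions for which $2^{\iota(\cdot;s|k)}$ and $2^{\hat\iota(\cdot;y|k)}$ are probability densities with respect to $P_{U|K}(\cdot|k)$ for all $s,k,y$. Define
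$$\delta(A):=\mathbf E\Big[1-\mathbf 1\{d_1(S,X)\le\mathsf D_1\}\big(1+\mathsf L\,2^{\iota(U;S|K)-\hat\iota(U;Y|K)}\big)^{-1}\Big],\qquad\delta:=\sup_{A\in\mathcal A}\delta(A),\tag{5}$$
where $(S,K,U,X,Y)\sim P_{S,K}P_{U,X|S,K}A$. We write $P^A$ for the distribution of $(K,Y)$ under this joint distribution.

The following is our main result.

**Theorem 5.** *Fix $P_{U,X|S,K}$ and $\hat A$ as above, and let $\epsilon\ge0$ satisfy $N:=N_\epsilon(\mathcal A)<\infty$. There is a deterministic information hiding scheme with*
$$P_e\le\Big(1+4\sqrt{\frac N{\mathsf L}}+\frac{8N}{\mathsf L}\Big)\,\delta+\epsilon .$$
*If $\mathcal A$ is finite, there is a deterministic scheme with $P_e(A)\le\kappa(|\mathcal A|/\mathsf L)\,\delta(A)$ for all $A\in\mathcal A$ simultaneously.*

*Proof.* A candidate will be the part of a Poisson codebook that serves one message. We draw a Poisson number of candidates and apply Proposition 3.

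*The candidates.* Choose maps $\mathsf u,\mathsf x$ such that, for $\xi\sim\mathrm{Unif}[0,1]$,
$$\mathsf u(k,\xi)\sim P_{U|K}(\cdot|k),\qquad\mathsf x(s,k,u,\xi)\sim P_{X|S,K,U}(\cdot|s,k,u).$$
Let $\mu$ be the distribution of $C=(\xi_0,(\xi_i,T_i)_{i\ge1})$, where the $\xi_i$ are i.i.d. uniform and $(T_i)$ is an independent rate-one Poisson process on $[0,\infty)$. This distribution is atomless. With $\bar U_i=\mathsf u(k,\xi_i)$, define
$$i^*:=\arg\min_{i\ge1}T_i\,2^{-\iota(\bar U_i;s|k)},\qquad f_C(s,k):=\mathsf x(s,k,\bar U_{i^*},\xi_0),\qquad w_C(k,y):=\inf_{i\ge1}T_i\,2^{-\hat\iota(\bar U_i;y|k)}.$$
We set $i^*=1$ on the null event that there is no unique minimizer.

We use the mapping property behind the Poisson functional representation [18], [3, Section VII]. If $g$ is the density of a distribution $P$ with respect to the law of $\bar U_i$, then the points $(\bar U_i,T_i/g(\bar U_i))$ with $g(\bar U_i)>0$ form a Poisson process with intensity $P\times\mathrm{Leb}$. Hence the smallest second coordinate is $\mathrm{Exp}(1)$. It is independent of the corresponding first coordinate, which has law $P$. In particular,
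$$w_C(k,y)\sim\mathrm{Exp}(1)\quad\text{for each fixed }(k,y).\tag{6}$$

*The transmitted candidate.* Let $C\sim\mu$ be independent of $(S,K)$, and let $U=\bar U_{i^*}$, $X=f_C(S,K)$ and $Y|X\sim A$. By the mapping property, $(S,K,U,X,Y)$ has the distribution used in (5). Also, $E:=T_{i^*}2^{-\iota(U;S|K)}$ is $\mathrm{Exp}(1)$ and independent of this tuple. Write
$$I:=\mathbf 1\{d_1(S,X)\le\mathsf D_1\},\qquad V:=w_C(K,Y),\qquad\rho:=2^{\iota(U;S|K)-\hat\iota(U;Y|K)}.$$
Taking $i=i^*$ in the infimum shows $V\le E\rho$. Therefore, for $\lambda\ge\mathsf L$,
$$\mathbf E[1-Ie^{-\lambda V}]\le\mathbf E\big[1-I(1+\lambda\rho)^{-1}\big]\le\frac{\lambda}{\mathsf L}\,\delta(A).\tag{7}$$

*The error counts.* Let $\mathcal Z=\mathcal K\times\mathcal Y$ and $Q_A(B|c):=\mathbf P(I=1,(K,Y)\in B\,|\,C=c)$. Let $F_A$ be the associated error count. A set $J=\{c_1,\dots,c_{\mathsf L}\}$ defines the deterministic scheme
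$$f(s,k,m)=f_{c_m}(s,k),\qquad\phi(k,y)=\arg\min_mw_{c_m}(k,y),$$
with ties resolved by the smallest index. This scheme has $P_e(A)\le F_A(J)/\mathsf L$.

By (6), at any fixed observation, $\Pi_\lambda$ contains no candidate of score at most $v$ with probability $\exp(-\lambda(1-e^{-v}))\ge e^{-\lambda v}$. The Mecke equation and (7) now give
$$\mathbf EF_A(\Pi_\lambda)\le\lambda\,\mathbf E[1-Ie^{-\lambda V}]\le\lambda^2\delta(A)/\mathsf L.\tag{8}$$
This is condition (3). Proposition 3, applied to a smallest $\epsilon$-cover, gives a scheme with $P_e(\tilde A)\le\kappa(N/\mathsf L)\,\delta(\tilde A)$ for each $\tilde A$ in the cover. This proves the first claim, and taking $\epsilon=0$ proves the second. ∎

*Remark 1.* If $N\ge2$ and $\mathsf L\ge64$, then $\kappa(N/\mathsf L)/N\le\frac12+\frac4{\sqrt{128}}+\frac18<1$, so Theorem 5 strictly improves (1). For example, with $\mathsf L=2^{64}$ and $N=2^{40}$, the factor falls from $2^{40}$ to less than $1.001$. For $N=1$ or very small $\mathsf L$, (1) can be the better bound.

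When $N\gg\mathsf L$, we can do better if the observation reveals little about the attack.

**Definition 3.** Let $\Gamma\ge1$ and $\zeta\ge0$. A *$(\Gamma,\zeta)$-envelope* is a measure $\Lambda$ on $\mathcal K\times\mathcal Y$ of mass at most $\Gamma$ such that $P^A(B)\le\Lambda(B)+\zeta$ for all $A\in\mathcal A$ and all measurable $B$.

For discrete alphabets and $\zeta=0$, the least possible $\Gamma$ is the Shtarkov sum $\sum_{k,y}\sup_AP^A(k,y)$ [24]. Its logarithm is the maximal leakage [25] from the attack to $(K,Y)$. The sum is at most $|\mathcal A|$, and it equals one if all attacks give the same distribution of $(K,Y)$.

**Theorem 6.** *In the setting of Theorem 5, suppose a $(\Gamma,\zeta)$-envelope exists. For every $\eta\in(0,1/6)$, there is a deterministic scheme with*
$$P_e\le\frac{\delta+\zeta}{1-6\eta}+\frac{8\ln(1/\eta)}{\eta^2}\cdot\frac{\Gamma}{\mathsf L}\,\ln\Big(e+\frac{6N}{\eta^2\mathsf L}\Big)+\epsilon .$$

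*Proof.* We keep the preceding construction and modify the error counts so that Lemma 4 applies. Set
$$\lambda=\frac{\mathsf L}{1-2\eta},\qquad\tau=\frac{\ln(1/\eta)}{\lambda},\qquad t=\frac1{1-\eta},\qquad\theta=\frac{\mathsf L(\delta+\zeta)}{1-6\eta},\qquad\beta=\frac{\Gamma\ln(1/\eta)}{\eta}.$$

*Truncation.* Fix $A$ in a smallest $\epsilon$-cover, and let $r_A:=\mathrm d(P^A\wedge\Lambda)/\mathrm dP^A\in[0,1]$. Then $r_AP^A\le\Lambda$ and $\int(1-r_A)\,\mathrm dP^A\le\zeta$. With $D_c=\{z:w_c(z)\le\tau\}$, let $F_A'$ be the error count of the kernel
$$Q_A'(\mathrm dz|c):=r_A(z)\,\mathbf 1\{z\in D_c\}\,Q_A(\mathrm dz|c).$$
Since $Q_A'\le Q_A$, we have $F_A'\ge F_A$. Arguing as in (8),
$$\begin{aligned}
\mathbf EF_A'(\Pi_\lambda)&\le\lambda\,\mathbf E\big[1-I\,r_A(K,Y)\,\mathbf 1\{V\le\tau\}\,e^{-\lambda V}\big]\\
&\overset{(a)}\le\lambda\Big(\zeta+\frac{\mathbf E[1-Ie^{-\lambda V}]}{1-\eta}\Big)
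\overset{(b)}\le\frac{\lambda^2(\delta+\zeta)}{(1-\eta)\mathsf L}\overset{(c)}\le\frac\theta t .
\end{aligned}$$
Here (a) holds because $V>\tau$ implies $1-Ie^{-\lambda V}\ge1-\eta$. Step (b) uses (7), and (c) uses $(1-\eta)^2(1-2\eta)^2\ge1-6\eta$.

*Restriction.* By (6) and Fubini's theorem, $\int\Lambda(D_c)\,\mu(\mathrm dc)\le\Gamma\tau$. Hence the set
$$\mathcal C':=\{c:\Lambda(D_c)\le\Gamma\tau/\eta\}$$
has $\mu(\mathcal C')\ge1-\eta$. This set does not depend on $A$. The process $\Pi':=\Pi_\lambda\cap\mathcal C'$ is Poisson on $\mathcal C'$, and $\mathbf EF_A'(\Pi')\le\theta/t$ by monotonicity. For $c\in\mathcal C'$,
$$\lambda\int_{\mathcal C'}Q_A'(D_c|c')\,\mu(\mathrm dc')\le\lambda\int_{D_c}r_A\,\mathrm dP^A\le\lambda\Lambda(D_c)\le\beta .$$
Thus (4) holds on $\mathcal C'$.

*Deletion.* Let $\psi:=\ln(e+6N/(\eta^2\mathsf L))\ge1$ and $\ell:=\lceil2\psi/\eta\rceil\le13\psi/(6\eta)$. We have $t^{-\ell/2}\le e^{-\psi}$ and $\sqrt t-1\ge\eta/2$. By Lemma 4, the expected number of deletions from $\Pi'$ needed to bring $F_A'$ down to $\theta+2\ell b$ is at most $6e^{-\psi}/\eta\le\eta\mathsf L/N$.

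Make these deletions for all $N$ members of the cover. The expected number of remaining candidates is at least $(1-\eta)\lambda-\eta\mathsf L\ge\mathsf L$. Some set $J$ of size $\mathsf L$ therefore satisfies $F_A(J)\le F_A'(J)\le\theta+2\ell b$ on the whole cover.

Finally, $\beta>10$ gives $b\le1.82\beta$, so $2\ell b\le8\psi\beta/\eta$. Dividing by $\mathsf L$ and adding $\epsilon$ completes the proof. ∎

### B. Tightness of the Bounds

Our examples have no host, no side information and $d_1=0$. Fix $\pi\in(0,1]$ and positive integers $G,h,\ell$ with $\ell\le h$. Put $q=Gh$, and partition $[q]$ into $G$ blocks of size $h$. The input alphabet is $[q]\times[q']$, where $q':=\lceil(2\mathsf L+q)/(\pi q)\rceil$.

There is one attack $A_B$ for each $\ell$-element subset $B$ of a block. On input $(a,j)$, it outputs $(a,j)$ with probability $1-\pi$. Otherwise it is *active*: it draws $a'\sim\mathrm{Unif}(B)$ and outputs the multiset $\{a,a'\}$. The two kinds of output are distinguishable. We take $U=X$ uniform, and let $\hat A$ be the average of all the $A_B$.

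**Proposition 7.** *This instance satisfies*
$$|\mathcal A|\le G\binom h\ell,\qquad\delta\le\frac{3\pi\mathsf L}{2\mathsf L+q},$$
*and it has a $(1+\pi q/\ell,\,0)$-envelope. Let $\chi:=0$ if $\ell=1$, and $\chi:=G\ell/\mathsf L$ otherwise. If $\mathsf L\ge2$, every scheme has $P_e\ge\pi(1/4-\chi)$, even if the encoder and the decoder use independent private randomness.*

*Proof.* The bound on $|\mathcal A|$ is immediate. Under $\hat A$, the symbol $a'$ is uniform on $[q]$. Thus $2^{\hat\iota}\ge q/2$ when the attack is active, and $2^{\hat\iota}=qq'$ otherwise. This gives
$$\delta\le\frac{2\pi\mathsf L}{2\mathsf L+q}+\frac{\mathsf L}{qq'}\le\frac{3\pi\mathsf L}{2\mathsf L+q}.$$
The inactive outputs have the same probabilities under all attacks. Each of the $q^2$ ordered pairs $(a,a')$ occurs with probability at most $\pi/(q\ell)$. These two facts give the envelope.

Now fix an encoder, and let $p(m,a)$ be the joint distribution of $M$ and the first input coordinate. Put $p^*(a):=\max_mp(m,a)$, so that $p^*(a)\le1/\mathsf L$ and $\sum_ap^*(a)\le1$. Call a block *heavy* if $\ell=1$ or if its $p^*$-mass is at least $\ell/\mathsf L$. Let $H$ be the union of the heavy blocks, and let $\sigma:=p^*(H)$. The mass outside $H$ is at most $\chi$.

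We exhibit a mixture of attacks under which the success probability, given an active attack, is at most $3/4+\chi$. This proves the claim. The mixture depends only on the encoder, so we may assume that the decoder is deterministic. Write $m_{aa'}=m_{a'a}$ for its output on $\{a,a'\}$.

For any fixed $a'$, the success probability is $\sum_ap(m_{aa'},a)\le\sigma+\chi$. If $\sigma\le\mathsf L^{-1/2}$, then $\sigma<3/4$, and any attack suffices.

Suppose $\sigma>\mathsf L^{-1/2}$. In a heavy block, each symbol carries at most a fraction $1/\ell$ of the block's mass. The distributions on a block with all entries at most $1/\ell$ form a polytope whose vertices are the uniform distributions on $\ell$-subsets. Hence some mixture of attacks draws $a'$ from $p^*/\sigma$ on $H$. Its success probability is at most $\chi+\Sigma/\sigma$, where
$$\Sigma:=\sum_{a,a'\in H}p^*(a')\,p(m_{aa'},a).$$
For every $m$, expanding $(p^*(a)-p(m,a))(p^*(a')-p(m,a'))\ge0$ gives
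$$p^*(a')p(m,a)+p^*(a)p(m,a')\le p^*(a)p^*(a')+p(m,a)p(m,a').$$
Take $m=m_{aa'}$ and sum over $a,a'\in H$. By the symmetry of $m_{aa'}$,
$$2\Sigma\le\sigma^2+\sum_m\Big(\sum_ap(m,a)\Big)^2=\sigma^2+\frac1{\mathsf L}.$$
The function $\sigma+1/(\sigma\mathsf L)$ is increasing on $[\mathsf L^{-1/2},1]$. Therefore $\Sigma/\sigma\le\frac12(1+1/\mathsf L)\le3/4$. ∎

**Theorem 8.** *Let $N\ge1$ and $\mathsf L\ge2$ be integers, and let $\delta_0\in(0,1]$. Both statements below hold even for schemes with private randomness.*

*(a) There is an instance with $|\mathcal A|\le N$ and $\delta\le\delta_0$ in which every scheme has*
$$P_e\ge\tfrac1{12}\min\{1,\,(1+N/\mathsf L)\,\delta_0\}.$$

*(b) Let $\mathsf T\ge1$ be an integer and $C_{\mathsf T}:=3072\,\mathsf T^2\ln(1044\,\mathsf T)$. Suppose $\mathsf L\ge8$, $\Gamma\ge2$ and*
$$\min\Big\{\frac1{\delta_0},\ \frac N{\mathsf L},\ \frac{\Gamma\ln(e+N/\mathsf L)}{\mathsf L\,\delta_0}\Big\}\ge C_{\mathsf T}.\tag{9}$$
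*Then there is an instance with $|\mathcal A|\le N$, $\delta\le\delta_0$ and a $(\Gamma,0)$-envelope, in which every scheme has $P_e\ge\mathsf T\delta_0$.*

*Proof.* For (a), use Proposition 7 with $G=N$, $h=\ell=1$ and $\pi=\min\{1,\delta_0(2\mathsf L+N)/(3\mathsf L)\}$. Then $\delta\le\delta_0$ and $P_e\ge\pi/4$, which implies the claim.

For (b), take
$$\pi=8\mathsf T\delta_0,\qquad\ell=\Big\lceil\frac{768\,\mathsf T^2\mathsf L\delta_0}{\Gamma}\Big\rceil,\qquad G=\Big\lfloor\frac{\mathsf L}{8\ell}\Big\rfloor,\qquad h=384\,\mathsf T\ell .$$
Since $\delta_0\le1/(6144\,\mathsf T^2)$ and $\Gamma\ge2$, we have $\pi\le1$ and $\ell\le\lceil\mathsf L/16\rceil\le\mathsf L/8$. Hence $\mathsf L/16\le G\ell\le\mathsf L/8$ and $24\mathsf T\mathsf L\le q\le48\mathsf T\mathsf L$. Proposition 7 then gives
$$\delta\le\frac{3\pi\mathsf L}{q}\le\delta_0,\qquad1+\frac{\pi q}{\ell}\le1+\frac\Gamma2\le\Gamma,\qquad P_e\ge\frac\pi8=\mathsf T\delta_0 .$$

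It remains to check that $|\mathcal A|\le G(eh/\ell)^\ell\le\mathsf L(1044\,\mathsf T)^\ell$ is at most $N$. For $\ell=1$, this follows from $N/\mathsf L\ge C_{\mathsf T}$. For $\ell\ge2$, we have $\ell\le1536\,\mathsf T^2\mathsf L\delta_0/\Gamma$, so (9) gives
$$\ell\ln(1044\,\mathsf T)\le\tfrac12\ln(e+N/\mathsf L)\le\ln(N/\mathsf L).\qquad∎$$

*Remark 2.* Since $\kappa(a)\le9(1+a)$, Theorems 5 and 8(a) determine the best possible guarantee in terms of $(\mathsf L,N,\delta_0)$ within a factor of $108$, for all $\mathsf L\ge2$.

*Remark 3.* Consider any set of parameter values $(\mathsf L,N,\Gamma,\delta_0)$ with $\mathsf L\ge8$ and $\Gamma\ge2$. A guarantee $P_e=O(\delta_0)$ holds uniformly over the corresponding instances if and only if the minimum in (9) is bounded on that set. Necessity is Theorem 8(b). For sufficiency, the three entries of the minimum correspond to $P_e\le1$, to Theorem 5, and to Theorem 6 with $\eta=1/12$.

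### C. Asymptotic Consequences

We first consider memoryless attacks. Let $\Phi$ be the standard normal distribution function.

**Corollary 9.** *Let $\mathcal X,\mathcal Y$ be finite, and let $\mathcal A_n=\{A^n:A\in\mathcal A_1\}$ for an arbitrary class $\mathcal A_1$.*

*(a) For each $R>0$ there is $c>0$ with the following property. For all large $n$, all $\mathsf L\ge2^{nR}$, and any $n$-letter choice of distributions in (5), some deterministic scheme has $P_e\le\delta+2^{-cn}$.*

*(b) Suppose all alphabets are finite, the pairs $(S_i,K_i)$ are i.i.d., and the constraint is $\sum_id_1(S_i,X_i)\le n\mathsf D_1$. Fix single-letter $P_{U,X|S,K}$ and $\hat A$ with $\mathbf Ed_1(S,X)<\mathsf D_1$. Assume that under each $A\in\mathcal A_1$, the difference $\hat\iota(U;Y|K)-\iota(U;S|K)$ is almost surely finite, with mean $I_A$ and variance $\sigma_A^2$. If $\inf_AI_A>0$ and $\inf_A\sigma_A>0$, then for each $p\in(0,1)$ and all large $n$ there is a deterministic scheme with $P_e\le p$ and*
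$$\log\mathsf L\ge\inf_{A\in\mathcal A_1}\big\{nI_A+\sqrt n\,\sigma_A\Phi^{-1}(p)\big\}-O(1).$$

*Proof.* Let $d=|\mathcal X||\mathcal Y|$. By [1, Proposition 3] and the subadditivity of total variation over products,
$$N_\epsilon(\mathcal A_n)\le N_{\epsilon/n}(\mathcal A_1)\le\Big(\frac n{2\epsilon}+\frac{|\mathcal Y|+1}2\Big)^d .$$
For $\epsilon=2^{-nR/(2d)}$, this gives $N/\mathsf L=O(n^d2^{-nR/2})$. Part (a) follows from Theorem 5.

For (b), use product distributions, and let $\Sigma_n$ be the sum of the $n$ information density differences. Let $\xi$ be an independent variable with $\mathbf P(\xi\ge x)=(1+2^x)^{-1}$. The excess distortion probability is exponentially small, so
$$\delta(A^n)\le\mathbf P(\Sigma_n\le\log\mathsf L+\xi)+e^{-\Omega(n)}\le\Phi\Big(\frac{\log\mathsf L-nI_A}{\sqrt n\,\sigma_A}\Big)+O(n^{-1/2}).$$
The second step uses the Berry–Esseen theorem, the Lipschitz continuity of $\Phi$, and $\mathbf E|\xi|<\infty$. It is uniform in $A$, because the summands lie in a fixed finite set and $\inf_A\sigma_A>0$.

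Choose $\log\mathsf L$ below the stated infimum by a sufficiently large constant. Then $\delta\le p-n^{-1/2}$ for large $n$, and (a) applies. ∎

The bound (1) cannot yield part (b) when $N_p(\mathcal A_n)\to\infty$, since it then requires $\delta\to0$.

Theorem 6 also handles attacks with memory, from classes of doubly exponential size. Let $H_b$ be the binary entropy function.

**Corollary 10.** *Let the host be uniform on $\{0,1\}^n$, with no side information, and let $0<\mathsf D_2<\mathsf D_1\le1/2$. The encoder may flip at most $n\mathsf D_1$ bits. Suppose every attack in $\mathcal A_n$ flips at most $n\mathsf D_2$ bits, and $\ln|\mathcal A_n|\le2^{n\alpha}$ for some $\alpha\ge0$. Deterministic schemes with $\mathsf L=\lfloor2^{nR}\rfloor$ and $P_e\to0$ exist whenever*
$$\alpha+H_b(\mathsf D_2)<R<H_b(\mathsf D_1)-H_b(\mathsf D_2).$$
*If every attack maps the uniform distribution to itself, the lower limit can be replaced by $\alpha$.*

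*Proof.* Let $v_i=2^{nH_b(\mathsf D_i)+o(n)}$ be the size of a Hamming ball of radius $n\mathsf D_i$. Take $U=X$ uniform on the ball of radius $n\mathsf D_1$ around $S$. Take $\hat A(\cdot|x)$ uniform on the ball of radius $n\mathsf D_2$ around $x$. Then $\delta=\mathsf Lv_2/(v_1+\mathsf Lv_2)$.

Since $X$ is uniform, $P^A(y)\le v_22^{-n}$. We may thus take $\zeta=0$ and $\Gamma=v_2$, or $\Gamma=1$ in the second case. Theorem 6 with $\epsilon=0$ and $\eta=1/12$ gives $P_e\le2\mathsf Lv_2/v_1+O(\Gamma2^{n\alpha}/\mathsf L)$, which tends to zero. ∎

The upper limit is the embedding capacity over a known binary symmetric channel when $\mathsf D_1\ge1-2^{-H_b(\mathsf D_2)}$ [26], [6]. For any $\alpha>0$, the size condition admits all circuits of size $2^{o(n)}$. For a class consisting of $2^{\omega(n)}$ distinct deterministic maps, (1) with the same distributions is vacuous, because $N_\epsilon=|\mathcal A_n|$ for $\epsilon<1$ and $\delta\ge2^{-n-1}$.

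### D. Discussions

The proof of (1) selects a whole codebook that is good for all $N$ attacks. Classical expurgation instead removes each message whose error exceeds a fixed multiple of the average. That may cost a constant *fraction* of the messages per attack. Lemma 2 asks only that the total error be small after deletion, and its expected cost is a constant *number* of messages per attack. This is the source of the ratio $N/\mathsf L$.

Theorem 8 is a worst-case statement. It does not say that $\delta$, or either of our bounds, is tight for a particular host and attack class.

## V. One-shot Compound Wiretap Channels

### A. Problem Formulation

A randomized encoder maps $M\sim\mathrm{Unif}[\mathsf L]$ to $X$. The decoder receives $Y$ through an unknown channel from a class $\mathcal D$, and an eavesdropper receives $Z$ through a channel from a class $\mathcal E$. As in [1], the performance measures are
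$$P_e:=\sup_{\mathcal D}\mathbf P(\hat M\ne M),\qquad\gamma:=\sup_{\mathcal E}\|P_{M,Z}-P_M\times P_Z\|_{\rm TV}.$$

Fix $P_{U,X}$, a positive integer $\mathsf A$, and a reference channel whose information density $\hat\iota(u;y)$ exists. With $U_1,\dots,U_{\mathsf A}$ i.i.d. from $P_U$, and $\bar P_Z$ the eavesdropper's output distribution under $P_X$, define
$$\delta_{\mathcal D}:=\sup_{\mathcal D}\mathbf E\min\{\mathsf L\mathsf A2^{-\hat\iota(U;Y)},1\},\qquad
\delta_{\mathcal E}:=2\sup_{\mathcal E}\mathbf E\Big\|\frac1{\mathsf A}\sum_{a=1}^{\mathsf A}P_{Z|U}(\cdot|U_a)-\bar P_Z\Big\|_{\rm TV}.$$
When $\iota(U;Z)$ exists, [3, Proposition 3] gives, for every positive integer $\mathsf B$,
$$\delta_{\mathcal E}\le2\sup_{\mathcal E}\mathbf E\big[(1+2^{-\iota(U;Z)})^{-\mathsf B}\big]+\sqrt{\mathsf B/\mathsf A}.$$
In [1], the term $\delta_{\mathcal D}$ and this upper bound are multiplied by the covering numbers of $\mathcal D$ and $\mathcal E$, respectively.

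### B. One-Shot Achievability

**Theorem 11.** *Let $\epsilon_1,\epsilon_2\ge0$ satisfy $N:=N_{\epsilon_1}(\mathcal D)+N_{\epsilon_2}(\mathcal E)<\infty$. There is a code without shared randomness for which both*
$$P_e\le\kappa(N/\mathsf L)\,\delta_{\mathcal D}+\epsilon_1\qquad\text{and}\qquad\gamma\le\kappa(N/\mathsf L)\,\delta_{\mathcal E}+2\epsilon_2 .$$

*Proof.* A candidate consists of $U_1,\dots,U_{\mathsf A}$ and an independent uniform mark, which makes its law $\mu$ atomless. To send a candidate, the encoder chooses $a\in[\mathsf A]$ uniformly and draws $X\sim P_{X|U}(\cdot|U_a)$.

For a channel in $\mathcal D$, let $Q(\cdot|c)$ be the distribution of $Y$, and use the score $w_c(y)=\min_a2^{-\hat\iota(U_a;y)}$. The union bound and Markov's inequality give $\mu\{c:w_c(y)\le v\}\le\mathsf Av$. The transmitted candidate has score at most $2^{-\hat\iota(U;Y)}$. By the Mecke equation, for $\lambda\ge\mathsf L$,
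$$\mathbf EF(\Pi_\lambda)\le\lambda\,\mathbf E\min\{\lambda\mathsf A2^{-\hat\iota(U;Y)},1\}\le\lambda^2\delta_{\mathcal D}/\mathsf L .$$

For a channel in $\mathcal E$, let $s(c):=\|P_{Z|c}-\bar P_Z\|_{\rm TV}$ and $F(J):=\sum_{c\in J}s(c)$. This is an error count: take $\mathcal Z=\mathcal C$, take $w_c(z)=\mathbf 1\{z\ne c\}$, and let $Q(\cdot|c)$ place mass $1-s(c)$ at $c$. Its mean is at most $\lambda\delta_{\mathcal E}/2$, so (3) holds with $\delta_{\mathcal E}/2$. By the triangle inequality and convexity, the leakage of a codebook $J$ of size $\mathsf L$ is at most $2F(J)/\mathsf L$.

Apply Proposition 3 to the $N$ error counts of the two covers. Passing from a cover to its class changes the error probability by at most $\epsilon_1$. It changes each of $P_{M,Z}$ and $P_M\times P_Z$ by at most $\epsilon_2$ in total variation. ∎

## VI. Future Directions

Our converse does not determine how fast the best factor approaches one as $N/\mathsf L\to0$. In particular, we do not know whether the term $\sqrt{N/\mathsf L}$ is necessary. The dependence on $\eta$ in Theorem 6 has not been optimized. The deletion step is nonconstructive, and an efficient version would be needed for practical watermarking.

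## VII. Conclusion

For $\mathsf L\ge2$ messages and $N$ attacks, the best failure probability that can be guaranteed from the Poisson matching bound $\delta$ has order $\min\{1,(1+N/\mathsf L)\delta\}$. Fixing the codebook thus has negligible cost when $N\ll\mathsf L$. Under an envelope condition on the decoder's observations, the dependence on $N$ becomes logarithmic. Both achievability results come from deleting a few messages for each attack.
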